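# A Coin-Tossing Proof of Weitzman's Rule for Resource Pools

Claude

*Autonomous unpublished manuscript*

## Introduction

One unit of a resource is needed in every period, and several pools can supply it. Each has its own schedule of costs, which may rise and fall as the pool is drawn down. Weitzman [10] showed that, when the discounted problem is well formulated, a policy is optimal exactly if it always taps a pool of lowest "implicit cost." How little does it take to prove this?

The result is the deterministic case of the index theorem of Gittins and Jones [3], together with its converse. The familiar proofs each need some apparatus (see [5] for a comparison of approaches to the index theorem). Weitzman orders the successive runs of an optimal policy and then argues by cases. Varaiya, Walrand and Buyukkoc [8] move a best block to the front and control the shifted dates with a lemma on decreasing weights. Whittle [11] constructs the value function from retirement problems. Weber [9] replaces each cost stream by monotone "prevailing charges," shows that they give a bound which the rule attains, and rearranges them. Tsitsiklis [7] has a short induction, but it needs finitely many states. The converse may take a further argument, such as the perturbation in [2, Proposition B.1].

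The proof given here treats discounting as a risk attached to the units of the resource, and runs two policies against the same coin tosses. Their outlays differ by an expression that can be read off at sight, equation (7) below. Taking its expectation gives one inequality, from which both necessity and sufficiency follow. No dates are tracked, nothing is summed by parts, no pool is decomposed into optimal blocks, and no monotone surrogate costs are built. Ties, infinitely many pools and unattained minimizing horizons need no separate treatment.

The ingredients have precedents. Moving a block to the front is the interchange of [8]. Subtracting a break-even charge is familiar from [9, 11], and reading a discount factor as a survival probability is standard [6]. The closest work is that of Cowan, Katehakis and Ross [1], who give each project its own halting time. They compare policies path by path when rewards are monotone (their Theorem 1), and integrate out the other projects to obtain a one-project stopping problem (their Theorem 2). They reach the general case through an equivalent monotone model. The simplification offered here is to make the pathwise comparison directly, for an arbitrary block and for the given costs less one constant. The reduction to the monotone case then disappears.

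## The Model

There may be finitely or infinitely many pools. After $k$ units have left pool $i$, its next unit costs $F_i(k)$, a real number or $+\infty$. A state $m=\{m_i\}$ records the amounts already extracted.

A *policy* $\pi$ names a pool $i(t)$ for each period $t=0,1,\ldots$. Equivalently, it is an infinite list of units in which each pool's units appear in their natural order, with none skipped. Write $m(t)$ for the state at time $t$ and $f(t)$ for the cost paid in that period. With discount factor $0<\alpha<1$, the aim is to minimize

$$J(\pi)=\lim_{T\to\infty}J_T,\qquad J_T=\sum_{t<T}\alpha^t f(t). \tag{1}$$

As in [10], the problem must be *well formulated*. We take this to mean only that the limit (1) exists in $\mathbb R\cup\{+\infty\}$ for every policy and is finite for at least one. The limit then also exists in $\mathbb R\cup\{+\infty\}$ for policies starting from any state reached at finite cost. We do not assume that an optimal policy exists.

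Let $V(m)$ be the infimum of $J$ over policies starting from $m$. Let $Q_i(m)$ be the infimum over those that begin with pool $i$, so that $V(m)=\inf_i Q_i(m)$.

## Rising Costs: A Guiding Case

Suppose for a moment that there are finitely many pools, each with nondecreasing costs. Subtract the lowest current marginal cost from every cost. All remaining units now have nonnegative cost, and one available unit is free. Moving that unit to the front of a policy can do no harm, since it only postpones nonnegative payments.

The general proof follows the same line. A block of units that is almost free takes the place of the free unit. Payments become nonnegative in expectation, one pool at a time.

## The General Rule

In state $m$, taking the next $n$ units of pool $i$ without interruption costs

$$S_i^n=\sum_{k<n}\alpha^kF_i(m_i+k),\qquad S_i^0=0.$$

The *implicit cost* of pool $i$, and the lowest implicit cost, are

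$$\Phi_i=\inf_{n\geqslant1}\frac{S_i^n}{1+\alpha+\cdots+\alpha^{n-1}},\qquad \Phi_*=\inf_i\Phi_i. \tag{2}$$

(The state is displayed only when needed. Admitting $n=\infty$ as a limit, as Weitzman does, leaves the infimum unchanged.)

**Theorem** (Weitzman). *In a well formulated problem, a policy is optimal if and only if*

$$\Phi_{i(t)}(m(t))=\Phi_*(m(t))\quad\text{for every }t. \tag{3}$$

## The Basic One-Pool Property

Call a finite initial segment of a policy a *plan*, provided all its units have finite cost. Toss an independent coin for each unit, and mark the unit *fatal* with probability $1-\alpha$. To run a plan, pay the undiscounted costs of its units in order, stopping as soon as a fatal unit has been paid for. The unit in position $t=0,1,\ldots$ is paid for with probability $\alpha^t$. Hence the expected outlay of a plan is its discounted cost. (Only finitely many coins matter, so all expectations below are finite sums.)

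The property we need is this.

*Given the marks outside pool $\ell$, a plan's expected outlay on pool $\ell$ is $S_\ell^k$, for some $k\geqslant0$ determined by those marks. Its expected outlay on the next $n$ units of that pool is $S_\ell^{\min(k,n)}$. If the plan begins with pool $\ell$, then $k\geqslant1$.*

To see it, let $k$ count the units of pool $\ell$ that the plan lists before the first fatal unit from another pool. If there is no such fatal unit, count all the units of $\ell$ in the plan. The plan pays for these $k$ units in order until one of them proves fatal, and it pays for no others in the pool. Their marks are independent of the given ones, so they are paid for with probabilities $1,\alpha,\ldots,\alpha^{k-1}$. All three assertions follow.

## Proof of Optimality

In this section let costs be bounded below, as they are when extraction costs are nonnegative. The bound is used twice, and the next section removes it.

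Fix a state $m$, reached at finite cost, with $V(m)<\infty$. Some available unit has finite cost, so $\Phi_*<\infty$. The lower bound on costs gives $\Phi_*>-\infty$.

Subtract the constant $\Phi_*$ from the cost of every unit. This lowers every implicit cost by $\Phi_*$ and the cost of every policy by $\Phi_*/(1-\alpha)$. We may therefore suppose that $\Phi_*=0$. The denominators in (2) lie between $1$ and $1/(1-\alpha)$, so for every pool $\ell$,

$$0\leqslant\Phi_\ell\leqslant\inf_{n\geqslant1}S_\ell^n\leqslant\frac{\Phi_\ell}{1-\alpha}. \tag{4}$$

By the one-pool property, every plan now has nonnegative expected outlay on every pool. Thus $V\geqslant0$, or in terms of the original costs,

$$V(m)\geqslant\frac{\Phi_*(m)}{1-\alpha}. \tag{5}$$

Continue with $\Phi_*=0$. Let $\pi$ be a policy of finite cost that begins with pool $j$. Let the block $B$ consist of the next $n\geqslant1$ units of another pool $i$, with $S_i^n<\infty$. Let $\pi'$ take $B$ first and then the remaining units of $\pi$ in their original order. We claim that

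$$J(\pi')+(1-\alpha)\Phi_j\leqslant J(\pi)+S_i^n. \tag{6}$$

Cut $\pi$ off after $T\geqslant1$ units to obtain the *old plan*. The *new plan* is $B$ followed by the old plan's units outside $B$. It is an initial segment of $\pi'$ of length at least $T$. Run both plans with the same marks, and let $A$ be the event that $B$ contains a fatal unit.

If $A$ fails, $B$ stops neither plan, so the two pay for exactly the same units outside $B$. If $A$ occurs, the new plan pays for nothing outside $B$, and the old plan pays for nothing in pool $i$ beyond $B$. Write $X_B$ and $X'_B$ for the old and new outlays on $B$, and $X_\ell$ for the old outlay on pool $\ell$. Then

$$\text{old outlay}-\text{new outlay}=X_B-X'_B+\sum_{\ell\neq i}\mathbf 1_A\,X_\ell. \tag{7}$$

Take expectations. That of $X'_B$ is $S_i^n$. That of $X_B$ is nonnegative, by the one-pool property and (4). So is that of each $\mathbf 1_AX_\ell$, because $A$ is determined by marks outside pool $\ell$. For $\ell=j$ we have $k\geqslant1$, so this term contributes at least $\Pr(A)\,\Phi_j\geqslant(1-\alpha)\Phi_j$. Letting $T\to\infty$ proves (6).

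Taking infima over $\pi$ and $n$ in (6), and using (4), gives

$$Q_i+(1-\alpha)\Phi_j\leqslant Q_j+\frac{\Phi_i}{1-\alpha}\qquad\text{for all }i,j. \tag{8}$$

(This is trivial if $i=j$ or if the right side is infinite.) Since $Q_i\geqslant V$ and $\inf_i\Phi_i=0$, the infimum over $i$ yields $V+(1-\alpha)\Phi_j\leqslant Q_j$. Since $\Phi_j\geqslant0$ and $\inf_jQ_j=V$, the infimum over $j$ yields $Q_i\leqslant V+\Phi_i/(1-\alpha)$. In terms of the original costs, every pool therefore satisfies

$$(1-\alpha)(\Phi_i-\Phi_*)\;\leqslant\;Q_i-V\;\leqslant\;\frac{\Phi_i-\Phi_*}{1-\alpha}. \tag{9}$$

*Necessity.* An optimal policy has finite cost and remains optimal from each state it reaches. So $Q_{i(t)}=V$ at $m(t)$, and the left half of (9) gives (3).

*Sufficiency.* Let a policy obey (3). By induction on $t$, the right half of (9) gives

$$V(m(t))=Q_{i(t)}(m(t))=f(t)+\alpha V(m(t+1)),$$

with all terms finite. Iterating and applying (5),

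$$V(m(0))=J_T+\alpha^TV(m(T))\geqslant J_T+\frac{\alpha^T\Phi_*(m(T))}{1-\alpha}. \tag{10}$$

The lower bound on costs is also a lower bound on $\Phi_*(m(T))$. Letting $T\to\infty$ gives $J\leqslant V(m(0))$, so the policy is optimal. ∎

## Costs Without a Lower Bound

The lower bound served only to ensure two facts:

(a) $\Phi_*>-\infty$ in every state reached at finite cost.

(b) $\limsup_T\alpha^T\Phi_*(m(T))\geqslant0$ along any policy obeying (3).

Fact (a) carries the argument through (10), and (b) allows the final passage to the limit along a subsequence. Both hold in any well formulated problem, because the failure of either produces a policy with $\liminf J_T=-\infty$. In checking this we use the remark that if $\Phi_\ell<-c<0$, then $S_\ell^n<-c$ for some $n$.

If (a) fails, the numbers $S_\ell^n$, taken over all $\ell$ and $n$, are unbounded below. They remain so after a unit of finite cost $F$ is extracted, since the sums for its pool become $(S_\ell^{n+1}-F)/\alpha$ and the others do not change. We can therefore append block after block, each lowering $J_T$ by at least one.

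If (b) fails, there is an $\varepsilon>0$ with $\alpha^T\Phi_*(m(T))<-\varepsilon$ for all large $T$. Under (3), every pool other than the one just used has implicit cost at least $\Phi_*(m(0))$. This follows by induction: idle pools do not change, and a pool is left only for an idle one whose implicit cost is no higher. Since $\Phi_*(m(T))\to-\infty$, the policy eventually stays with a single pool. By the remark, every large $T$ then has an $n$ with $J_{T+n}<J_T-\varepsilon$, and again $\liminf J_T=-\infty$.

This completes the proof of the theorem for arbitrary costs. ∎

## The Price of a Wrong Choice

Inequality (9) says more than the theorem. The difference $Q_i-V$ is the least loss from tapping pool $i$ now, and it lies between two fixed multiples of that pool's excess implicit cost. (Upper bounds on losses in terms of index gaps go back to Glazebrook [4].)

Neither multiple can be improved. Let pool 1 hold a single free unit, and let every unit of pool 2 cost one. Then $\Phi_2-\Phi_*=1$ and $Q_2-V=1-\alpha$, so the left half of (9) is an equality. Now let pool 1 be free forever, and let pool 2 have costs $1,0,0,\ldots$. Then $\Phi_2-\Phi_*=1-\alpha$ and $Q_2-V=1$, so the right half is an equality.
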